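# The Fat-Shattering Dimension of Prediction Portfolios and Weighted Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms often combine $k$ real-valued functions by taking their pointwise minimum, maximum or median. For binary classes of VC dimension $d$, such combinations have dimension $O(kd\log k)$. For real-valued classes of fat-shattering dimension $d$, the best known bound at the same scale is $O(kd\log^2(kd))$. It is due to Attias and Kontorovich, who asked whether one logarithm suffices.

We prove the optimal bound $O(kd\log k)$ for minima, maxima and medians. It holds at every scale, with no loss of scale and no assumption on the range of the functions. It extends to weighted medians, even when the weights are learned. For arbitrary compositions of minima and maxima we prove the weaker bound $O(kd\log^2k/\log\log k)$.

## 1 Introduction

Many methods in machine learning keep several models instead of one. A portfolio of predictions is judged on each instance by its best member, so its error is a minimum of $k$ error functions. The cost of a clustering is a minimum of $k$ distances. Boosting for regression returns a weighted median of $k$ hypotheses [15]. In each case we would like to know how much more data is needed to learn $k$ functions than to learn one.

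Dinitz, Im, Lavastida, Moseley and Vassilvitskii [9] answer this question for portfolios whose members have bounded pseudo-dimension. Fix $m$ instances and a threshold for each. The pattern of a portfolio above and below the thresholds is determined by the patterns of its members. The number of portfolio patterns is therefore at most a product of $k$ factors, each polynomial in $m$. Comparing this product with $2^m$ bounds the dimension by $\tilde O(kd)$.

Pseudo-dimension is infinite for many learnable classes, such as Lipschitz functions and bounded linear functionals on a Hilbert space. The parameter that characterizes uniform convergence for bounded classes is the fat-shattering dimension $\mathrm{fat}_\gamma$ [1], which ignores values within $\gamma$ of the threshold. The product argument then breaks down. A portfolio can be far from the threshold because of a single member, while all the others are close to it and behave arbitrarily.

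**Previous work on aggregating real-valued classes.** Let $D=\sum_i\mathrm{fat}_\gamma(F_i)$. Attias and Kontorovich [3] show that the maximum or median of $F_1,\dots,F_k$ has dimension $O(D\log^2(2D))$ at scale $\gamma$. For functions with values in $[-R,R]$ and small $\alpha>0$, they also obtain $O(D'\log^{1+\alpha}(Rk/\gamma))$ from the covering numbers of [19]. Here $D'$ is measured at a finer scale, of order $\alpha\gamma$. They leave open whether aggregations of $k$ classes of dimension $d$ always have dimension $O(kd\log(kd))$.

Their first bound rounds the values near the threshold to $0$ or $1$, one class at a time, using a theorem of Alon, Hanneke, Holzman and Moran [2]. This leaves $m^{O(d\log m)}$ patterns per class. That step is essentially optimal: even for $d=1$, every rounding may have $m^{(\log m)^{1-o(1)}}$ patterns [2, 4].

### 1.1 Our Results and Contributions

We keep the product argument of [9] but change what is multiplied. We scan the sample and maintain, for each member of the portfolio, a set of surviving functions. Our potential is the product of the numbers of subsets that these $k$ sets shatter. At each point we forecast the value of the whole portfolio. When the forecast is wrong, we record only some of the members responsible, chosen so that the drop in potential pays for naming them. Thus no individual member has to be rounded correctly everywhere.

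**Minima and Maxima.** In Section 3 we show that the minimum or maximum of $F_1,\dots,F_k$ has dimension at most $14D\ln(14k)$ at scale $\gamma$. This gives a scale-sensitive bound on the number of samples needed to learn a portfolio.

**Weighted Medians.** In Section 4 we prove the bound $49D\ln(49k)$ for the median, and for every weighted quantile. If the weights may be chosen together with the functions, the bound is $49(D+k)\ln(56k)$. The order $kd\log k$ is optimal for every order statistic. This settles the question of [3] for these rules, and removes $d$ from the logarithm as well.

**Arbitrary Lattice Rules.** In Section 5 we consider all compositions of minima and maxima and prove the bound $O(D\log^2k/\log\log k)$. This is linear in $d$, and it gives the bound asked for in [3] whenever $\log d\ge\log^2k/\log\log k$. For smaller $d$ it improves on [3], but we do not settle the question for this larger family of rules.

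### 1.2 Related Work

For binary classes, the bound $O(kd\log k)$ goes back to [6] for unions and to [5, 13] for weighted votes. It is tight [11], even for halfspaces [8].

For real-valued classes, Duan [10] treats continuous combinations at a finer scale, and Foster and Rakhlin [12] bound Rademacher complexity with extra logarithms of the sample size. Kerr and Li [16] prove a constant-factor result for unions of two sets in the related setting of combinatorial independence. Recent work of Chen, as stated in [20], shows that maxima of $k$ linear functionals of norm at most one have dimension of order $k\log k/\gamma^2$ for small $\gamma$. Our upper bounds apply to arbitrary classes.

Counting shattered sets is the method of [1], and using that count as a potential for surviving functions is due to [2]. The comparison of prefixes in Section 4 is in the spirit of Frankl's work on shifted families [14]. Section 5 uses the theorem of Park and Pham [18], and our covers are those that define expectation thresholds there.

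## 2 Counting Portfolios of Partial Concepts

In this section we reduce the problem to a property of the aggregation rule alone. Later sections verify this property for specific rules. Throughout, $\gamma>0$ is fixed, and $F_1,\dots,F_k\subseteq\mathbb R^X$ are nonempty classes with finite dimensions $d_i=\mathrm{fat}_\gamma(F_i)$. We write $D=\sum_i d_i$.

**Fat Shattering and Lattice Rules:** We use the following standard definition.

**Definition 2.1.** A class $F\subseteq\mathbb R^X$ *$\gamma$-shatters* $x_1,\dots,x_m$ if there are thresholds $r_1,\dots,r_m$ with the following property. For every $y\in\{0,1\}^m$, some $f\in F$ satisfies $f(x_t)\ge r_t+\gamma$ whenever $y_t=1$, and $f(x_t)\le r_t-\gamma$ whenever $y_t=0$. The supremum of such $m$ is $\mathrm{fat}_\gamma(F)$.

A *lattice rule* is a map $G:\mathbb R^k\to\mathbb R$ of the form
$$G(z)=\max_{A\in\mathcal A}\ \min_{i\in A}z_i,$$
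where $\mathcal A$ is a nonempty family of nonempty subsets of $[k]$. Every composition of minima and maxima has this form. We write $G(F_1,\dots,F_k)$ for the class of functions $x\mapsto G(f_1(x),\dots,f_k(x))$ with $f_i\in F_i$.

Some restriction on the rule is necessary. Enumerate the finite subsets of $\mathbb N$ as $T_1,T_2,\dots$. The classes $\{2n+\mathbf 1_{T_n}\}_n$ and $\{-2n\}_n$ are pointwise ordered, so they have dimension at most one. Their average has infinite dimension at scale $1/4$.

Call $Q\subseteq[k]$ a *$1$-certificate* of $G$ if it contains a member of $\mathcal A$, and a *$0$-certificate* if it meets every member of $\mathcal A$. Supersets of $b$-certificates are $b$-certificates, and every $0$-certificate meets every $1$-certificate. Moreover,
$$
\begin{aligned}
G(z)\ge u&\implies\{i:z_i\ge u\}\text{ is a $1$-certificate},\\
G(z)\le u&\implies\{i:z_i\le u\}\text{ is a $0$-certificate}.
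\end{aligned}\tag{1}
$$

**Covers and Exponents:** A family $\mathcal B$ of subsets of $[k]$ *covers* a family $\mathcal Q$ if every member of $\mathcal Q$ contains a member of $\mathcal B$. For $\theta\in[0,1]^k$, put $\theta_i(1)=\theta_i$ and $\theta_i(0)=1-\theta_i$. Given $c\ge1$ and $b\in\{0,1\}$, define
$$\mathrm{cost}_b(\mathcal B)=\sum_{B\in\mathcal B}\ \prod_{i\in B}\theta_i(b)^c .$$

**Definition 2.2.** A set $\mathfrak G$ of lattice rules has *exponent* $c$ if, for every $\theta\in[0,1]^k$, there are a *forecast* $v\in\{0,1\}^k$ and families $\mathcal B_0,\mathcal B_1$ such that:

1. $\mathrm{cost}_0(\mathcal B_0)+\mathrm{cost}_1(\mathcal B_1)\le 1/2$.
2. For each $G\in\mathfrak G$ and $b=1-G(v)$, the family $\mathcal B_b$ covers the $b$-certificates of $G$.

A single rule has exponent $c$ exactly when, for every $\theta$, there is a label $b$ whose certificates have a cover with $\mathrm{cost}_b\le1/2$. Indeed, given such a cover we take $v=(1-b,\dots,1-b)$ and let $\mathcal B_{1-b}$ be the empty family.

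The following theorem is our main tool.

**Theorem 2.3.** *If a lattice rule $G$ has exponent $c$, then*
$$\mathrm{fat}_\gamma\big(G(F_1,\dots,F_k)\big)\le 7cD\ln(7ck).$$

**Partial Concepts:** A *partial class* on $S=\{x_1,\dots,x_m\}$ is a set $H\subseteq\{0,1,*\}^S$. It *shatters* $T\subseteq S$ if every pattern in $\{0,1\}^T$ is the restriction of a member of $H$. Let $s(H)$ be the number of shattered subsets. Then $s(\emptyset)=0$, and $s(H)\ge1$ if $H$ is nonempty. Write $H^{x\to b}=\{h\in H:h(x)=b\}$.

**Lemma 2.4** ([2]). *For every $x\in S$ we have $s(H^{x\to0})+s(H^{x\to1})\le s(H)$.*

*Proof.* A set shattered by either subclass avoids $x$ and is shattered by $H$. If $T$ is shattered by both subclasses, then $H$ also shatters $T\cup\{x\}$. ∎

Fix nonempty partial classes $H_1,\dots,H_k$ on $S$. We say that $G$ *realizes* $y\in\{0,1\}^m$ if there are $h_i\in H_i$ such that, for every $t$, the set $\{i:h_i(x_t)=y_t\}$ is a $y_t$-certificate of $G$.

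**Lemma 2.5.** *Suppose $\mathfrak G$ has exponent $c$. There is a set $\mathcal M$ of sequences $(v^1,\dots,v^m)$, with each $v^t\in\{0,1\}^k$, such that*
$$|\mathcal M|\le(3/2)^m\prod_{i=1}^k s(H_i)^c$$
*and the following holds. Whenever $G\in\mathfrak G$ realizes $y$, some sequence in $\mathcal M$ satisfies $G(v^t)=y_t$ for all $t$.*

*Proof.* We build a tree of depth $m$ whose edges are labeled by vectors in $\{0,1\}^k$. Each node carries a tuple $(K_1,\dots,K_k)$ of nonempty classes and has potential $\prod_i s(K_i)^c$. The root carries $(H_1,\dots,H_k)$.

At a node of depth $t-1$, set $\theta_i=s(K_i^{x_t\to1})/s(K_i)$. Lemma 2.4 gives $\theta\in[0,1]^k$ and
$$s(K_i^{x_t\to b})\le\theta_i(b)\,s(K_i)\qquad\text{for } b=0,1.\tag{2}$$
Take $v,\mathcal B_0,\mathcal B_1$ from Definition 2.2. The node has two kinds of children.

- The *default child* carries the same tuple. Its edge is labeled $v$.
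- For each $b$ and each $B\in\mathcal B_b$, the child $(b,B)$ replaces $K_i$ by $K_i^{x_t\to b}$ for all $i\in B$. Its edge is labeled $(b,\dots,b)$. We omit this child if one of its classes is empty.

By (2) and the bound on the costs, the potentials of the children sum to at most $3/2$ times the potential of their parent. Every leaf has potential at least one. Hence there are at most $(3/2)^m\prod_i s(H_i)^c$ leaves. Let $\mathcal M$ consist of the label sequences of the paths from the root to the leaves.

Now let $G$ realize $y$ through $h_1,\dots,h_k$. We walk down the tree while maintaining $h_i\in K_i$ for all $i$. At step $t$, if $G(v)=y_t$, we move to the default child.

Otherwise, let $b=y_t$. The certificate $\{i:h_i(x_t)=b\}$ contains some $B\in\mathcal B_b$. Every $h_i$ survives in the child $(b,B)$, so this child exists, and we move to it. Its label satisfies $G(b,\dots,b)=b=y_t$. In both cases the label of the edge has the required value. ∎

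We also need an elementary estimate. For $0<a\le1$,
$$\sum_{j\le d}\binom mj\le a^{-d}(1+a)^m\le a^{-d}e^{am}.\tag{3}$$

*Proof of Theorem 2.3.* Suppose $G(F_1,\dots,F_k)$ $\gamma$-shatters $x_1,\dots,x_m$ with thresholds $r_t$. For a function $f$, define
$$h_f(x_t)=\begin{cases}1&\text{if } f(x_t)\ge r_t+\gamma,\\0&\text{if } f(x_t)\le r_t-\gamma,\\ *&\text{otherwise,}\end{cases}$$
and let $H_i=\{h_f:f\in F_i\}$. Any set shattered by $H_i$ is $\gamma$-shattered by $F_i$, so it has size at most $d_i$. By (3),
$$\prod_i s(H_i)\le a^{-D}e^{akm}.\tag{4}$$

By (1), the rule $G$ realizes all $2^m$ labelings. Each sequence in Lemma 2.5 accounts for only one of them. Therefore
$$m\ln(4/3)\le cD\ln(1/a)+cakm.$$
Choose $a=1/(7ck)$. Since $\ln(4/3)>2/7$, we get $m/7\le cD\ln(7ck)$. ∎

All our bounds also apply to the VC dimension of partial classes. Encode $0,*,1$ as $-1,0,1$ and take $\gamma=1$.

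## 3 Minima and Maxima

We begin with the rule used by portfolios. Its exponent is constant because one of the two labels constrains every member at once.

### 3.1 Bounding the Dimension

**Theorem 3.1.** *If $G$ is the minimum or the maximum, then*
$$\mathrm{fat}_\gamma\big(G(F_1,\dots,F_k)\big)\le14D\ln(14k).$$

*Proof.* By Theorem 2.3, it suffices to show that $G$ has exponent $2$. For the maximum, the $1$-certificates are the nonempty sets, and the only $0$-certificate is $[k]$.

If $\sum_i\theta_i\le1/2$, the singletons cover the $1$-certificates at cost $\sum_i\theta_i^2\le1/2$. Otherwise, the family $\{[k]\}$ covers the $0$-certificates at cost
$$\prod_i(1-\theta_i)^2\le e^{-2\sum_i\theta_i}\le 1/e.$$
For the minimum, exchange the two labels. ∎

### 3.2 Learning $k$ Predictions

In the setting of [9], a prediction $p$ has error $\mathrm{err}(I,p)\in[0,1]$ on an instance $I$, and instances are drawn from an unknown distribution. We want predictions $p_1,\dots,p_k$ minimizing $\mathbb E[\min_i\mathrm{err}(I,p_i)]$. Let $F$ be the class of functions $\mathrm{err}(\cdot,p)$.

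We use the following consequence of chaining and the entropy bound of [17], under the usual measurability assumptions.

**Theorem 3.2** ([7]). *There are universal constants $C_0,c_0>0$ with the following property. For any class $F'$ of $[0,1]$-valued functions, an i.i.d. sample of size at least*
$$C_0\,\epsilon^{-2}\big(\mathrm{fat}_{c_0\epsilon}(F')+\ln(2/\delta)\big)$$
*estimates all expectations in $F'$ to within $\epsilon$, with probability at least $1-\delta$.*

**Corollary 3.3.** *Let $d=\mathrm{fat}_{c_0\epsilon/2}(F)$. Given*
$$O\!\left(\frac{kd\ln(2k)+\ln(2/\delta)}{\epsilon^2}\right)$$
*samples, empirical risk minimization returns a portfolio whose expected error is within $\epsilon$ of optimal, with probability at least $1-\delta$.*

*Proof.* Apply Theorem 3.2 with accuracy $\epsilon/2$ to the class of minima of $k$ members of $F$. Theorem 3.1 bounds its dimension. ∎

## 4 Weighted Medians

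For the median, neither label tells us which members are responsible, and both labels have exponentially many certificates. We show that a constant exponent still suffices.

### 4.1 Problem Definition and Weighted Quantiles

Let $w_1,\dots,w_k$ be nonnegative weights summing to one, and write $w(A)=\sum_{i\in A}w_i$. For $\tau\in(0,1]$, the *weighted quantile* is the lattice rule
$$G_{w,\tau}(z)=\max_{A:\,w(A)\ge\tau}\ \min_{i\in A}z_i .$$
Taking $\tau=1/2$ gives a weighted median. Equal weights and $\tau=j/k$ give the $j$th largest coordinate. A set $Q$ is a $1$-certificate exactly when $w(Q)\ge\tau$, and a $0$-certificate exactly when $w(Q)>1-\tau$.

**Theorem 4.1.** *For every $w$ and $\tau$,*
$$\mathrm{fat}_\gamma\big(G_{w,\tau}(F_1,\dots,F_k)\big)\le49D\ln(49k).$$
*Moreover,*
$$\mathrm{fat}_\gamma\Big(\bigcup_{w,\tau}G_{w,\tau}(F_1,\dots,F_k)\Big)\le49(D+k)\ln(56k).$$

Thus, if every $d_i\ge1$, learning the weights changes the bound by only a constant factor. Both parts follow from the next lemma, in which the forecast depends on the weights only through their order.

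**Lemma 4.2.** *The set of all weighted quantiles with $w_1\ge\dots\ge w_k$ has exponent $7$.*

### 4.2 Constructing the Forecast and the Covers

Fix $\theta$. Say that index $i$ *leans* to $1$ if $\theta_i>1/2$, and to $0$ otherwise. Let $\eta_i=\min(\theta_i,1-\theta_i)$.

It is tempting to let every index follow its leaning. However, a single dissenting index could then overturn the vote, and there may be too many candidates to name it cheaply. We therefore put some dissent into the forecast in advance.

**Step 1. Grouping.** For $j\ge1$ and $\sigma\in\{0,1\}$, let $J_{j,\sigma}$ consist of the indices that lean to $\sigma$ and satisfy $2^{-j-1}<\eta_i\le2^{-j}$. Let $J_\infty=\{i:\eta_i=0\}$. These groups partition $[k]$. List each group in increasing order of index, and put $M_j=4^j$.

**Step 2. The forecast.** In $J_{j,\sigma}$, set $v_i=1-\sigma$ for the members in positions $M_j,2M_j,3M_j,\dots$, and set $v_i=\sigma$ for all other members. In $J_\infty$, let $v_i$ be the leaning of $i$.

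**Step 3. The covers.** For each $b\in\{0,1\}$, the family $\mathcal B_b$ consists of the following sets.

- **(a)** The singletons $\{i\}$ with $i\in J_\infty$ and $v_i\ne b$.
- **(b)** For all $j,\ell\ge1$, the subsets of size $\ell$ of the first $\ell M_j$ members of $J_{j,1-b}$. If the group has fewer members, we use all of them.
- **(c)** For all $j,\ell\ge1$ with $\ell M_j\le|J_{j,b}|$, the subsets of size $\ell(M_j-1)$ of the first $\ell M_j$ members of $J_{j,b}$.

### 4.3 Analysis of the Construction

**Claim 4.3.** *Suppose $w_1\ge\dots\ge w_k$, and let $b=1-G_{w,\tau}(v)$. Then $\mathcal B_b$ covers the $b$-certificates of $G_{w,\tau}$.*

*Proof.* Let $Q$ be a $b$-certificate, and let $V=\{i:v_i=b\}$. If $b=1$, then $w(Q)\ge\tau>w(V)$. If $b=0$, then $w(Q)>1-\tau\ge w(V)$. In either case, some group $J$ satisfies
$$w(Q\cap J)>w(V\cap J).$$
If $J=J_\infty$, then $Q$ contains a set of type (a).

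Otherwise, let $J=J_{j,\sigma}$ and $M=M_j$. Let $u_1\ge\dots\ge u_{|J|}$ be the weights in $J$, and put $u_{|J|+1}=0$. Let $P_t$ consist of the first $t$ members of $J$. Summation by parts gives
$$w(Q\cap J)-w(V\cap J)=\sum_{t=1}^{|J|}(u_t-u_{t+1})\big(|Q\cap P_t|-|V\cap P_t|\big).$$
Hence $|Q\cap P_t|>|V\cap P_t|$ for some $t$. We consider two cases.

*The group leans against $b$.* Here $|V\cap P_t|=\lfloor t/M\rfloor$. Put $\ell=\lfloor t/M\rfloor+1$. Then $Q$ contains at least $\ell$ members of $P_t$, and $t<\ell M$. So $Q$ contains a set of type (b).

*The group leans to $b$.* Put $\ell=\lfloor t/M\rfloor$. The set $V$ omits exactly $\ell$ members of $P_t$, and $Q$ omits fewer. Thus $\ell\ge1$, and $Q$ contains at least $\ell(M-1)$ members of $P_{\ell M}\subseteq P_t$. So $Q$ contains a set of type (c). ∎

**Claim 4.4.** *With $c=7$, we have $\mathrm{cost}_0(\mathcal B_0)+\mathrm{cost}_1(\mathcal B_1)<1/2$.*

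*Proof.* Sets of type (a) cost nothing, because $\theta_i(b)=0$.

Each member of a set of type (b) has $\theta_i(b)=\eta_i\le2^{-j}$. Such a set therefore costs at most $2^{-7j\ell}$.

Each member of a set of type (c) has $\theta_i(b)=1-\eta_i\le\exp(-2^{-j-1})$. Since
$$2^{-j-1}(4^j-1)\ge\tfrac34\cdot2^{j-1}\ge\tfrac34j\ge j\ln2,$$
such a set also costs at most $2^{-7j\ell}$.

For fixed $b,j,\ell$, there are at most $\binom{\ell M_j}{\ell}\le(e\,4^j)^\ell$ sets of each of these two types. Summing over both labels and both types, the total cost is at most
$$4\sum_{j\ge1}\sum_{\ell\ge1}\big(e\,32^{-j}\big)^\ell\le\frac{4e/31}{1-e/32}<0.4 .$$
∎

Together, Claims 4.3 and 4.4 prove Lemma 4.2.

*Proof of Theorem 4.1.* For the first bound, sort the weights and apply Lemma 4.2 and Theorem 2.3.

For the second bound, suppose that the union $\gamma$-shatters $m$ points. Define $H_1,\dots,H_k$ as in the proof of Theorem 2.3. By (1), every $y\in\{0,1\}^m$ is realized by some weighted quantile. Apply Lemma 2.5, with $c=7$, once for each of the $k!$ orderings of the weights.

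On Boolean inputs, $G_{w,\tau}(v)=1$ exactly when $\langle w,v\rangle\ge\tau$. Halfspaces in $\mathbb R^k$ have VC dimension $k+1$. By the Sauer–Shelah lemma and (3), a fixed sequence $(v^1,\dots,v^m)$ thus yields at most $a^{-(k+1)}e^{am}$ labelings as $w$ and $\tau$ vary. Using (4),
$$2^m\le k!\,(3/2)^m\big(a^{-D}e^{akm}\big)^7\,a^{-(k+1)}e^{am}.$$
Choose $a=1/(56k)$, so that $(7k+1)a\le1/7$. Taking logarithms gives
$$m/7\le k\ln k+(7D+k+1)\ln(56k)\le7(D+k)\ln(56k).$$
∎

### 4.4 Optimality

The known lower bound for unions shows that Theorems 3.1 and 4.1 have the right order.

**Corollary 4.5.** *Let $d\ge5$, $k\ge2$ and $j\in[k]$, and let $G$ return the $j$th largest coordinate. The largest possible value of $\mathrm{fat}_\gamma(G(F,\dots,F))$, over all classes with $\mathrm{fat}_\gamma(F)\le d$, is $\Theta(kd\log k)$.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound, let $k'=\max(j,k-j+1)>k/2$. Csikós, Mustafa and Kupavskii [8] prove that unions of $k'$ halfspaces in $\mathbb R^n$ have VC dimension $\Omega(nk'\log k')$ for $n\ge4$. Take $n=d-1$, and let $X$ be a finite shattered set of this size.

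Let $F$ consist of the $\{-\gamma,\gamma\}$-valued indicators of halfspaces on $X$. This class has dimension at most $d$, contains both constants, and is closed under negation. Hence both the maxima and the minima of $k'$ of its members $\gamma$-shatter $X$.

Fixing $j-1$ arguments of $G$ to $\gamma$ leaves a maximum of $k-j+1$ functions. Fixing $k-j$ arguments to $-\gamma$ leaves a minimum of $j$ functions. One of these has $k'$ arguments, so $G(F,\dots,F)$ $\gamma$-shatters $X$. ∎

## 5 Arbitrary Lattice Rules

Finally, we remove all assumptions on the lattice rule.

**Theorem 5.1.** *For $k\ge16$ and every lattice rule $G$,*
$$\mathrm{fat}_\gamma\big(G(F_1,\dots,F_k)\big)=O\!\left(\frac{D\log^2k}{\log\log k}\right).$$

We use the expectation-threshold theorem in the special case where the threshold is at least $1/2$.

**Theorem 5.2** (Park and Pham [18]). *There is a universal constant $C$ with the following property. Let $k\ge2$, and let $U$ have at most $k$ elements. If an upward-closed family contains at most half of the subsets of $U$, then it has a cover $\mathcal B\subseteq 2^U$ with*
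$$\sum_{B\in\mathcal B}(C\ln k)^{-|B|}\le1/2.$$

*Proof of Theorem 5.1.* By Theorem 2.3, it suffices to show that $G$ has exponent $O(\log k/\log\log k)$.

First, every rule has exponent $\log_2(2k)$. Let $v$ be the vector of leanings, and let $b=1-G(v)$. By (1), the set $\{i:v_i\ne b\}$ is a $(1-b)$-certificate, so it meets every $b$-certificate. Its singletons therefore form a cover of cost at most $k2^{-c}=1/2$. We may thus assume that $k$ exceeds a sufficiently large constant.

Set
$$L=\ln k,\qquad\beta=L^{-1/2},\qquad c=\frac{4L}{\ln L}.$$
For large $k$ we have $\beta<1/2$, $k\beta^c=1/k\le1/4$, and $e^{-c\beta}\le1/(2CL)$.

Let $I_b=\{i:\theta_i(b)>1-\beta\}$ and $U=[k]\setminus(I_0\cup I_1)$. Define the upward-closed families
$$\mathcal R_b=\{B\subseteq U:\ B\cup I_b\text{ is a $b$-certificate}\}.$$
We cannot have both $B\in\mathcal R_1$ and $U\setminus B\in\mathcal R_0$, since the two certificates would be disjoint. So for some label $b$, the family $\mathcal R_b$ contains at most half of the subsets of $U$.

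Let $\mathcal B$ be the cover of $\mathcal R_b$ given by Theorem 5.2. It cannot contain the empty set. Every $i\in U$ has $\theta_i(b)^c\le e^{-c\beta}\le1/(2CL)$, and hence $\mathrm{cost}_b(\mathcal B)\le1/4$. Add the singletons of $I_{1-b}$ to $\mathcal B$. This raises the cost by at most $k\beta^c\le1/4$.

The enlarged family covers every $b$-certificate $Q$. Either $Q$ meets $I_{1-b}$, or $Q\subseteq(Q\cap U)\cup I_b$, in which case $Q\cap U\in\mathcal R_b$. ∎

This bound on the exponent is optimal. Consider the maximum of the minima of $k/2$ disjoint pairs, and set every $\theta_i=1/(2c)$.

- A uniformly random choice of one index from each pair is a $0$-certificate. It contains a given set $B$ with probability at most $2^{-|B|}\le(1-\frac1{2c})^{c|B|}$. So every cover of the $0$-certificates costs at least one.
- A cover of the $1$-certificates must contain a subset of each pair. So it costs at least $\min\{1,\frac k2(2c)^{-2c}\}$.

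Thus exponent $c$ requires $(2c)^{2c}\ge k$. This limits only the method: two applications of Theorem 3.1 bound the dimension for this particular rule by $O(D\log k)$.

## 6 Conclusion

We have shown that minima, maxima and weighted medians of $k$ real-valued classes obey the same dimension bound as in the binary case, at every fixed scale. This holds even though the individual classes need not admit any rounding with polynomially many patterns. In particular, the product argument for learning prediction portfolios extends from pseudo-dimension to fat-shattering dimension with the optimal dependence on $k$.

For arbitrary lattice rules, the worst case lies between $kd\log k$ and $kd\log^2k/\log\log k$, up to constant factors. Closing this gap remains open, and the example in Section 5 shows that better exponents alone cannot close it.
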